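# Potential Conditional Mutual Information: The Joint Strength of Weak Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential measure maxCMI scores an edge $X_i\to Y$ by the largest value of $I(X_i;Y\mid\text{other parents})$ over all input distributions. We ask how strong a set of edges can be when the strength of each edge is bounded. We answer this up to universal constants, for all edge strengths and all alphabet sizes. For $k\ge2$ edges of strength $\varepsilon$, with $a$-valued parents and a $b$-valued child, the answer is $\min\{1,k^2\varepsilon\}\cdot\min\{k\ln a,\ln b\}$. Joint strength can therefore grow as the cube of the number of edges. In general the answer is the cost of a cheapest chain of parent sets. The result also gives the optimal group guarantee, up to constants, for mutual-information differential privacy, improving the bound of Cuff and Yu.

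## 1 Introduction

Let $Y$ have parents $X_1,\dots,X_k$, and let $W_x$ be the law of $Y$ when they take the values $x$. We call $W$ the mechanism. Rahimzamani and Kannan [1] measure dependence by evaluating conditional mutual information under a potential input distribution $q$, so that the result depends on $W$ alone. Their maxCMI maximizes over $q$. For a set $S\subseteq[k]$ of parents it is

$$c(S):=\max_q I(X_S;Y\mid X_{S^c}).\tag{1}$$

Equivalently, $c(S)$ is the largest Shannon capacity of a channel obtained by freezing the parents outside $S$. In particular, $c$ is monotone in $S$. All information is in nats.

Network inference scores edges one at a time and discards the weak ones. We study how much those edges can have carried together.

*An Example*: Take $k\ge16$ binary parents and $\varepsilon\le k^{-2}$. The Gilbert–Varshamov argument gives at least $e^{k/8}$ words of $\{0,1\}^k$ at pairwise Hamming distance greater than $k/4$. On input $x$, output the codeword $v$ with probability

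$$\frac{\varepsilon}{9}\Big(\frac k8-1-\operatorname{dist}(x,v)\Big)_+^2,$$

and otherwise output a blank symbol $\perp$. When one parent varies, at most one codeword can appear, and the square root of its probability changes by at most $\sqrt\varepsilon/3$. This gives $c(\{i\})\le\varepsilon$, by fact (F1) in Appendix D. On the codewords, however, the mechanism is an erasure channel with capacity of order $k^3\varepsilon$.

*The Question*: Let $X_i$ take $a_i$ values and let $Y$ take at most $b$ values. We want to determine

$$G:=\sup\{\,c([k]) : c(\{i\})\le\varepsilon_i\text{ for all }i\,\},\tag{2}$$

where the supremum is over mechanisms. We write $b=\infty$ when every finite output alphabet is allowed. By quantization, this case also covers real-valued $Y$. Further parents outside the group change nothing, since they can be frozen at their worst value.

*A Simple Property*: The question is easy for a fixed product potential, as in the measures uCMI and nCMI of [1]. Independence and the chain rule give $I(X;Y)\le\sum_i I(X_i;Y\mid X_{[k]\setminus\{i\}})$, so strengths at most add. For maxCMI the maximizing potential can correlate the parents, as it does in the example.

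*Applications*: By the redundancy–capacity theorem [2, Theorem 13.1.1],

$$c(S)=\min_V\max_x D(W_x\,\|\,V_{x_{S^c}}).$$

Thus $c(S)$ is the worst-case error of the best mechanism that ignores the parents in $S$, and $G$ is the price of pruning weak edges. Also, the condition $\max_i c(\{i\})\le\varepsilon$ is exactly the $\varepsilon$-mutual-information differential privacy of Cuff and Yu [3]. In that setting $G$ is the most that can leak about $k$ records.

*Related work*: Capacity was proposed as a causal strength in [4], and [1] lists strengths of sets of edges among its future directions. Janzing et al. [5] used a repetition code to show that their own measure, which depends on the input distribution, is not subadditive.

The closest work is [3]. It shows that two weak parents can have unbounded joint strength as their alphabets grow, using a mechanism that sometimes reveals their value when they agree. For $\varepsilon_i=\varepsilon$ and $a_i=a$, its Lemmas 2 and 3 and Property 8 give

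$$G\le 2H_2(\delta)+2\delta\ln\min\{a^k+1,b\}\qquad\text{when }\delta:=k\sqrt{2\varepsilon}\le1,\tag{3}$$

where $H_2$ is the binary entropy. This is the best earlier bound that we know. For comparison, the group parameter of zero-concentrated differential privacy grows as $k^2$ [6].

We borrow several tools. Our mechanisms extend the agreement test of [3] by using codes, as in packing arguments for differential privacy [7, 8]. The proof of Lemma 1 uses the comparison of entropy with an Orlicz function, familiar from log-Sobolev theory [9, 10]. A related Hellinger bound on mutual information appears in [11]. The choice of scales in Appendix A is a standard discretization from interpolation theory [12].

*Main Contributions*:

1. We determine $G$ up to universal constants for all $k$, $\varepsilon_i$, $a_i$ and $b$.
2. For equal edges, we replace the factor $k\sqrt\varepsilon$ in (3) by its square, and show that this is optimal.
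3. For a common parent alphabet and an unrestricted child, we show that the $i$-th strongest edge counts with weight $i^2$.
4. For unequal alphabets, we find a second effect, in which a single edge contributes its strength $k$ times over.

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if this holds in both directions.

## 2 The Bound

### 2.1 Perturbing a channel

Let $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. The bound (3) passes through total variation and loses a square root. The following lemma avoids that loss at the price of a constant factor.

**Lemma 1.** *Let $V,V'$ be channels on the same alphabets, with at most $M$ inputs and $b$ outputs, where $M,b\ge2$. If $h(V_u,V'_u)\le\delta$ for every input $u$, then*

$$\operatorname{Cap}(V)\lesssim\operatorname{Cap}(V')+\delta^2\ln\min\{M,b\}.$$

### 2.2 Leaving out the strongest edge

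Put $w_i=\sqrt{\varepsilon_i}$ and

$$w(S)=\sum_{i\in S}w_i,\qquad \varepsilon^*(S)=\max_{i\in S}\varepsilon_i,\qquad d(S)=w(S)-\max_{i\in S}w_i .$$

All three are monotone in $S$, and are taken to be zero on the empty set.

Changing parent $i$ moves $W_x$ by at most $2w_i$ in Hellinger distance. If we reset all parents in $S$ except the strongest, we move by at most $2d(S)$ and are left with a channel of capacity at most $\varepsilon^*(S)$. This suggests charging

$$\operatorname{cost}(T,S):=\min\{L,\ \varepsilon^*(S)+L\,d(S)^2\},\qquad L=L(T,S):=\min\Big\{\ln b,\sum_{i\in S\setminus T}\ln a_i\Big\}\tag{4}$$

for passing from $T$ to $S$. Note that either $L=0$ or $L\ge\ln2$, and that

$$L\min\{1,d(S)^2\}\le\operatorname{cost}(T,S)\le\varepsilon^*(S)+L\min\{1,d(S)^2\}.\tag{5}$$

**Lemma 2.** *If $c(\{i\})\le\varepsilon_i$ for all $i$, and $T\subsetneq S$, then $c(S)-c(T)\lesssim\operatorname{cost}(T,S)$.*

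Both lemmas are proved in Appendix B.

### 2.3 Chain cost

We may add the parents in any order and in batches of any size. The best resulting bound is

$$\Psi:=\min_{\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_m=[k]}\ \sum_{j=1}^m\operatorname{cost}(S_{j-1},S_j).\tag{6}$$

## 3 Properties

Our main result is that this bound is always tight.

**Assumption 1.**

a) $2\le a_i<\infty$ for all $i$, and $2\le b\le\infty$.

b) $0<\varepsilon_i\le\ln\min\{a_i,b\}$ for all $i$.

Part b) loses no generality. A parent of strength zero can be deleted, and no edge has strength above $\ln\min\{a_i,b\}$.

**Theorem 1.** *Under Assumption 1, $G\asymp\Psi$.*

*Proof.* The proof is given in Appendix A. ∎

## 4 Case Study

We now evaluate $\Psi$ in three settings. Throughout, $k\ge2$ and Assumption 1 holds.

### 4.1 Equal edges

**Corollary 1.** *If $a_i=a$ and $\varepsilon_i=\varepsilon$ for all $i$, then*

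$$G\asymp\min\{1,k^2\varepsilon\}\cdot\min\{k\ln a,\ln b\}.$$

*Proof.* The one-step chain gives the upper bound. In any chain, the steps with $|S_j|>k/2$ have $d(S_j)\ge k\sqrt\varepsilon/3$. Together they add at least $k/2$ parents, so their values of $L$ sum to at least $\min\{(k/2)\ln a,\ln b\}$. Now apply (5). ∎

So to prune $k$ binary parents of a real-valued child with a small worst-case error $\delta$, the right threshold on single edges is of order $\delta/k^3$. The bound (3) requires a threshold of order at most $\delta^2/k^4$.

### 4.2 Unequal edges

**Corollary 2.** *If $a_i=a$ for all $i$, $b=\infty$, and $\varepsilon_1\ge\dots\ge\varepsilon_k$, then*

$$G\asymp\varepsilon_1+\ln a\sum_{i=2}^k\min\{1,i^2\varepsilon_i\}.$$

*Proof.* Put $T_i=\sum_{j\ge i}w_j$, $A=\sum_{i\ge2}\min\{1,T_i^2\}$ and $B=\sum_{i\ge2}\min\{1,i^2\varepsilon_i\}$. Adding the parents one at a time, weakest first, gives $\Psi\lesssim\varepsilon_1+A\ln a$.

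Conversely, take any chain and list the parents in order of entry. For $m\ge2$, the $m$-th parent enters at a step with $|S|\ge m$, so $d(S)\ge T_{k-m+2}$. Hence $\Psi\ge A\ln a$ by (5). The step that adds parent 1 costs at least $\varepsilon_1$.

It remains to show that $A\asymp B$. Since $T_{\lfloor j/2\rfloor+1}\ge jw_j/2$, we have $B\le8A$. For the converse, let $p$ be the largest index $p\ge2$ with $p^2\varepsilon_p\ge1$, or $p=1$ if there is none. If $p\ge2$, the indices in $(p/2,p]$ give $B\ge p/8$. So the terms of $A$ with $i\le p$ sum to at most $8B$. The dual Hardy inequality [13, Theorem 331] bounds the other terms:

$$\sum_{i>p}T_i^2\le4\sum_{j>p}j^2w_j^2\le4B.\qquad∎$$

For instance, strengths proportional to $i^{-\gamma}$ force the joint strength to stay bounded as $k\to\infty$ exactly when $\gamma>3$. For uCMI, $\gamma>1$ suffices.

### 4.3 Unequal alphabets

**Corollary 3.** *Let $R\ge k$ be an integer, $b=\infty$ and $\log_2a_i=R^{2(k-i)}$. Let $\varepsilon_i=R^{-1-2(k-i)}$ for $i\ge2$. Then $G\asymp k\varepsilon_1$ for every $\varepsilon_1\in[1/R,1]$.*

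*Proof.* In the chain $S_i=\{1,\dots,i\}$ we have $d(S_1)=0$ and $d(S_i)\le2w_i$. Each step therefore costs between $\varepsilon_1\ln2$ and $\varepsilon_1+4/R\le5\varepsilon_1$.

For any other chain, let $i$ be the first index with $S_i\ne\{1,\dots,i\}$. The step that adds parent $i$ ends in a set containing parent 1 and some parent $j>i$. By (5), it costs at least $\varepsilon_{i+1}\ln a_i=R\ln2\ge k\varepsilon_1\ln2$. ∎

Edges $2,\dots,k$ have total strength at most $2/R$, which can be arbitrarily small. They nevertheless multiply the strength of edge 1 by a factor of order $k$.

## 5 Future Directions

1. *Exact constants*: Our upper and lower constants do not match. Even for binary parents, we do not know the best constant in the cubic law.
2. *Real-valued parents*: Without constraints, two weak real-valued parents can have infinite joint strength [3]. It would be useful to know the analogue of $\Psi$ for smooth mechanisms and potentials of bounded power.

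## Appendix A: Proof of Theorem 1

Summing Lemma 2 along a chain gives $G\lesssim\Psi$. For $k=1$ we have $G=\Psi=\varepsilon_1$, so assume $k\ge2$. To prove $\Psi\lesssim G$, we choose a sequence of scales and use it to build both a cheap chain and strong mechanisms.

**Levels.** Let $n_i=\lfloor\log_2a_i\rfloor\ge1$, so that $\ln a_i\le2n_i$. For $\theta>0$ define

$$m_i(\theta)=\min\{n_i,\theta w_i\},\qquad\lambda(\theta)=\min_f\sum_{i\ne f}m_i(\theta),\qquad r(\theta)=\lambda(\theta)/\theta .$$

Informally, at scale $\theta$ the parents can store two copies of a message of about $\lambda$ bits, each protected to weighted distance about $r$.

Both functions are positive and continuous. The function $\lambda$ is nondecreasing, and $r$ is nonincreasing. For small $\theta$ we have $r(\theta)=d([k])$. For large $\theta$ we have $\lambda(\theta)=\lambda_\infty:=\sum_in_i-\max_in_i$.

Choose $\theta_0$ with $\lambda(\theta_0)=\min\{\lambda_\infty,\ln b\}$. Given $\theta_t$, write

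$$\lambda_t=\lambda(\theta_t),\qquad r_t=r(\theta_t),\qquad\rho_t=\min\{1,r_t\}.$$

If $\lambda_t<64$ or $8r_t>d([k])$, stop and set $N=t$. Otherwise let $\theta_{t+1}$ be the largest value for which

$$\lambda_{t+1}\le\lambda_t/8\quad\text{and}\quad r_{t+1}\ge8r_t.\tag{7}$$

It exists and is less than $\theta_t$, and the process terminates. By continuity, one of the two inequalities in (7) is an equality. Hence

$$\lambda_t\rho_{t+1}^2\le64\,(\lambda_t\rho_t^2+\lambda_{t+1}\rho_{t+1}^2).\tag{8}$$

Call level $t$ *active* if $\lambda_t\ge64$. Every level $t<N$ is active.

**Dominant parents.** Say that $f$ *dominates* at $\theta$ if $m_f(\theta)>8\sum_{i\ne f}m_i(\theta)$. At most one parent dominates at each $\theta$. If one dominates at $\theta_t$, call it $f(t)$.

The ratio $m_f/\sum_{i\ne f}m_i$ is nondecreasing up to $\theta=n_f/w_f$ and nonincreasing afterwards. So the levels dominated by $f$ are consecutive, and we call them the *run* of $f$. If the run is nonempty, then $f$ dominates at $n_f/w_f$.

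Suppose that $f\ne f'$ have nonempty runs and $n_f/w_f\le n_{f'}/w_{f'}$. Dominance at $n_f/w_f$ gives $w_f>8w_{f'}$. Therefore

$$\sum_{f\text{ with a nonempty run}}\varepsilon_f\le2\,\varepsilon^*([k]).\tag{9}$$

**Marked levels.** In a nonempty run of $f$, let $u_0$ be the first level. Let $u_{j+1}$ be the first level $t>u_j$ of the run with

$$\lambda_{u_j}\rho_t^2\ge\varepsilon_f,\tag{10}$$

if there is one. This gives a sequence $u_0<\dots<u_J$. Call $u_0,\dots,u_{J-1}$ *marked*. Marked levels are less than $N$, so they are active.

Now define

$$\Gamma_0=\varepsilon^*([k])+\min\{1,w([k])^2\},\qquad\Gamma_1=\sum_{t\text{ active}}\lambda_t\rho_t^2,\qquad\Gamma_2=\sum_{t\text{ marked}}\varepsilon_{f(t)} .$$

The next two lemmas, proved in Appendices C and D, complete the proof of Theorem 1.

**Lemma 3.** $\Psi\lesssim\Gamma_0+\Gamma_1+\Gamma_2$.

**Lemma 4.** $\Gamma_j\lesssim G$ *for* $j=0,1,2$.

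## Appendix B: Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

We may assume $\delta>0$. Fix a law for the input $U$. For a function $F\ge0$ of $U$, let $\operatorname{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\,\ln\mathbb EF$. This functional is nonnegative and homogeneous, and the mutual information across $V$ equals $\sum_y\operatorname{Ent}(V_U(y))$.

We claim that for functions $f,g\ge0$ and $\Delta=f-g$,

$$\operatorname{Ent}(f^2)\lesssim\operatorname{Ent}(g^2)+\operatorname{Ent}(\Delta^2)+\mathbb E\Delta^2.\tag{11}$$

For $s>0$, let $\Phi_s(v)=v^2\ln(e+v^2/s^2)$. For all $t\ge0$,

$$t^2\ln(t^2/s^2)-t^2+s^2\asymp\Phi_s(t-s).$$

Indeed, by scaling we may take $s=1$. The ratio of the two sides is then continuous and positive, with limit $2$ at $t=1$ and limit $1$ at infinity.

Substitute $t=F\ge0$ and take expectations. The left side becomes at least $\operatorname{Ent}(F^2)$, with equality when $s^2=\mathbb EF^2$. Thus $\operatorname{Ent}(F^2)\lesssim\mathbb E\Phi_s(F-s)$ for every $s$, and the two sides are comparable when $s^2=\mathbb EF^2$.

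The function $\Phi_s$ is nonincreasing in $s$. It is also even, increasing in $|v|$, and satisfies $\Phi_s(2v)\lesssim\Phi_s(v)$. Hence $\Phi_s(v+v')\lesssim\Phi_s(v)+\Phi_s(v')$. With $s_1=(\mathbb Eg^2)^{1/2}$ and $s_2=(\mathbb E\Delta^2)^{1/2}$, we get

$$\operatorname{Ent}(f^2)\lesssim\mathbb E\Phi_{s_1+s_2}(f-s_1-s_2)\lesssim\mathbb E\Phi_{s_1}(g-s_1)+\mathbb E\Phi_{s_2}(\Delta-s_2).$$

Here we assume $s_1,s_2>0$, since otherwise (11) is trivial. The first term is comparable to $\operatorname{Ent}(g^2)$. Since $|\Delta-s_2|\le\big||\Delta|-s_2\big|+2s_2$, the second is $\lesssim\operatorname{Ent}(\Delta^2)+s_2^2$. This proves (11).

Apply (11) to $f_y=\sqrt{V_U(y)}$ and $g_y=\sqrt{V'_U(y)}$, and sum over $y$. For every input we have $\sum_y\Delta_y^2\le\delta^2$. So the numbers $\Delta_y^2/\delta^2$ form a channel once we add one output symbol to take the remaining mass. The mutual information of that channel is at most $\ln\min\{M,b+1\}$. It follows that

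$$\sum_y\operatorname{Ent}(f_y^2)\lesssim\operatorname{Cap}(V')+\delta^2\ln\min\{M,b+1\}+\delta^2 .$$

Since $M,b\ge2$, maximizing over the input law proves the lemma. ∎

### B.2 Proof of Lemma 2

Let $P,P'$ be two rows of a channel $V$, and let $\bar P$ be their average. Since $h^2\le D$,

$$h(P,P')\le\sqrt{D(P\|\bar P)}+\sqrt{D(P'\|\bar P)}\le2\sqrt{\operatorname{Cap}(V)}.\tag{12}$$

The last step holds because the average of the two divergences is a mutual information across $V$. In particular, changing parent $i$ moves $W_x$ by at most $2w_i$.

Freeze the parents outside $S$, fix a law for $X_S$, and put $U=X_{S\setminus T}$. Then

$$I(X_S;Y)=I(U;Y)+I(X_T;Y\mid U)\le I(U;Y)+c(T).$$

Clearly $I(U;Y)\le L$.

Let $f$ maximize $\varepsilon_f$ over $S$. Obtain $\bar X$ from $X$ by resetting the parents in $S\setminus\{f\}$ to fixed values. Then $h(W_X,W_{\bar X})\le2d(S)$. For values $u$ of positive probability, define

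$$V_u=\mathbb E[W_X\mid U=u],\qquad V'_u=\mathbb E[W_{\bar X}\mid U=u].$$

Joint convexity of $h^2$ gives $h(V_u,V'_u)\le2d(S)$. The channel $V'$ factors through $X_f$ with all other parents frozen, so $\operatorname{Cap}(V')\le\varepsilon_f$. Lemma 1 now gives $I(U;Y)\lesssim\varepsilon^*(S)+L\,d(S)^2$. ∎

## Appendix C: Proof of Lemma 3

It suffices to find a cheap sequence of sets from $\emptyset$ to $[k]$, nested or not. Indeed, replacing each $S_j$ by $\bigcap_{l\ge j}S_l$ makes the sequence nested. It can only shrink $S_j$ and $S_j\setminus S_{j-1}$, so no cost increases. Repeated sets can then be removed.

**The sets.** Let $K_t$ consist of all $i$ with $\theta_tw_i\le n_i$, together with $f(t)$ if level $t$ is dominated.

If $t$ is not dominated, then $\sum_im_i(\theta_t)\le9\lambda_t$. So $\sum_{i\notin K_t}n_i\le9\lambda_t$ and $w(K_t)\le9r_t$.

If $t$ is dominated by $f$, then $\sum_{i\notin K_t}n_i\le\lambda_t$ and $w(K_t\setminus\{f\})\le r_t<w_f$. So $\varepsilon^*(K_t)=\varepsilon_f$ and $d(K_t)\le r_t$.

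In both cases, for all sets $S$ and $T$,

$$L(K_t,S)\le18\lambda_t,\qquad\operatorname{cost}(T,K_t)\lesssim L(T,K_t)\,\rho_t^2+\varepsilon_{f(t)},\tag{13}$$

where the last term is absent if $t$ is not dominated. For undominated $t$ we used $\varepsilon^*(K_t)\le w(K_t)^2$ and the fact that a nonzero $L$ is at least $\ln 2$.

**The sequence.** Keep every undominated level. From each run, keep $u_0,\dots,u_J$, the levels $u_1-1,\dots,u_J-1$, and the last level of the run. In particular, levels $0$ and $N$ are kept. Let $i_0$ maximize $n_i$, and use the sequence

$$\emptyset,\quad\{i_0\},\quad(K_t:\ t\text{ kept, in increasing order}),\quad[k].$$

**Its cost.** The first step costs at most $\Gamma_0$.

A run with $J$ marked levels has at most $2J+2$ kept levels. By (9), the sum of $\varepsilon_{f(t)}$ over all kept dominated levels is therefore $\lesssim\Gamma_2+\Gamma_0$. This accounts for the last term in (13).

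Consider next the terms $L\rho^2$ in (13).

- For the step into $K_0$, we have $L\le\min\{\ln b,2\lambda_\infty\}\le2\lambda_0$, so the term is at most $2\lambda_0\rho_0^2$.
- For a step from level $t$ to level $t+1$, the term is at most $18\lambda_t\rho_{t+1}^2$, which (8) controls.
- Any other step between kept levels goes from some $u_j$ to a level $t$ of the same run at which (10) fails. Its term is at most $18\varepsilon_{f(t)}$, and we have already bounded the sum of these.

By (5), the last step costs at most $\varepsilon^*([k])+18\lambda_N\min\{1,d([k])^2\}$. The stopping rule makes this $\lesssim\Gamma_0+\lambda_N\rho_N^2$.

Altogether, $\Psi\lesssim\Gamma_0+\Gamma_2+\sum_{t\le N}\lambda_t\rho_t^2$. Only level $N$ can be inactive, and in that case $\lambda_N\rho_N^2\le64\,\Gamma_0$. ∎

## Appendix D: Proof of Lemma 4

A mechanism may ignore part of its input, so we treat parent $i$ as a string of $n_i$ bits. An *$i$-line* is a set of inputs on which only parent $i$ varies. Thus $c(\{i\})$ is the largest capacity of an $i$-line. Put $\kappa=1/100$.

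We use the bound $\operatorname{Cap}(V)\le\max_xD(V_x\|Q)$, valid for every output law $Q$, and two further facts.

**(F1)** Suppose that a channel outputs one fixed symbol with probability $g(x)^2$, and $\perp$ otherwise. If $0\le g\le1/2$ and $\max g-\min g\le\delta$, then its capacity is at most $6\delta^2$.

To see this, let $\gamma=\max g$, which we may assume is positive, and let $Q$ be the corresponding row. Then

$$D\le\chi^2=\frac{(\gamma^2-g^2)^2}{\gamma^2(1-\gamma^2)}\le\frac{16}{3}\delta^2 .$$

**(F2)** If the output has components that are independent given the input, then its capacity is at most the sum of their capacities.

### D.1 The term $\Gamma_0$

By Assumption 1 and continuity of capacity, some mechanism that depends only on parent $i$ has capacity $\varepsilon_i$. So $G\ge\varepsilon^*([k])$.

Next read one bit $x_i$ from each parent, and use the channel of (F1) with $g(x)=\kappa\min\{1,\sum_iw_ix_i\}$. It has $c(\{i\})\le6\kappa^2\varepsilon_i$. Applying (12) to the all-zero and all-one inputs shows that its capacity is at least $\kappa^2\min\{1,w([k])^2\}/4$. Hence $\Gamma_0\lesssim G$.

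### D.2 Storing two copies of each message

Let $\mathcal E$ be the set of active levels of one parity. For $t\in\mathcal E$ put $s_t=\lfloor\lambda_t/64\rfloor$, so that $s_t\ge\lambda_t/128$. A *message* at level $t$ is a string $v\in\{0,1\}^{s_t}$.

**Lemma 5.** *For each $t\in\mathcal E$ there are disjoint sets of parents $A_t,B_t$, and for each message $v$ there are functions $\alpha_{t,v}(x_{A_t})$ and $\beta_{t,v}(x_{B_t})$ with values in $[0,1]$, such that:*

*(i) For each $t$ and $x$, at most one $v$ has $\alpha_{t,v}>0$, and at most one $v$ has $\beta_{t,v}>0$.*

*(ii) For every choice of messages $(v_t)_{t\in\mathcal E}$, some input has $\alpha_{t,v_t}=\beta_{t,v_t}=1$ for all $t$.*

*(iii) Changing parent $i$ changes each $\alpha_{t,v}$ and $\beta_{t,v}$ by at most $\eta_{i,t}$, where $\sum_tr_t^2\eta_{i,t}^2\le1100\,\varepsilon_i$.*

*(iv) If $f$ dominates level $t$, then $A_t=\{f\}$ and $\alpha_{t,v}=\mathbf 1\{\xi_t=v\}$ for a substring $\xi_t$ of $x_f$.*

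*Proof.* Set $\theta_{-1}=\infty$ and $\theta_{N+1}=0$. Call $m_i(\theta_t)$ the *mass* of parent $i$ at level $t$. Say that $i$ is *near* $t$ if $\theta_{t+1}<n_i/w_i<\theta_{t-1}$, and *large* at $t$ if its mass is at least $\lambda_t/8$. Each parent is near at most one level of $\mathcal E$.

**Choosing the sets.** Fix $t$, and consider the parents that are neither near nor large.

Those with $n_i/w_i\le\theta_{t+1}$ have $m_i(\theta_t)=m_i(\theta_{t+1})$. After omitting at most one of them, their total mass is at most $\lambda_{t+1}\le\lambda_t/8$.

Those with $n_i/w_i\ge\theta_{t-1}$ have $m_i(\theta_t)=(\theta_t/\theta_{t-1})\,m_i(\theta_{t-1})$. After omitting at most one of them, their total mass is at most $\theta_tr_{t-1}\le\lambda_t/8$.

The omitted parents are not large, so all these parents together have mass at most $\lambda_t/2$. Consequently the parents that are near or large have mass at least $\lambda_t/2$, even after the heaviest of them is removed.

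Sort the near or large parents by decreasing mass, and assign them alternately to $A_t$ and $B_t$. If $f$ dominates $t$, instead put $f$ in $A_t$ and the rest in $B_t$. In either case both sets have mass at least $\lambda_t/4$.

**Allocating bits.** Give parent $i$ a main register of $\lceil n_i/2\rceil$ bits. For each $t\in\mathcal E$ at which it is large, give it a separate side register of $s_t$ bits. Such levels have $\lambda_t\le8n_i$. By (7), the side registers need at most $n_i/7$ bits in total. This total is an integer, so all the registers fit.

**Defining the functions.** We describe $\alpha$. The definition of $\beta$ is the same, with $B_t$ in place of $A_t$.

If $A_t$ contains a large parent $i$, choose one. Let $\alpha_{t,v}$ be the indicator that its side register for level $t$ holds $v$, and take $\eta_{i,t}=1$. This gives (iv).

Otherwise every parent of $A_t$ is near $t$. Let $\sigma\ge\lambda_t/4$ be the mass of $A_t$. On the main registers of these parents, use the metric

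$$\operatorname{dist}(x,x')=\sum_{i\in A_t}m_i(\theta_t)\,\mathbf 1\{\text{the main registers of }x_i\text{ and }x'_i\text{ differ}\}.$$

Spread the mass of each parent evenly over the bits of its main register. For fixed $x$ and uniform $x'$, the distance is then at least a weighted sum of independent fair bits. The weights are at most $2$ and sum to $\sigma$. Hoeffding's inequality gives

$$\Pr\{\operatorname{dist}(x,x')\le\sigma/4\}\le e^{-\sigma/16}\le2^{-s_t}.$$

A greedy choice therefore gives $2^{s_t}$ words $x^v$ at pairwise distance greater than $\sigma/4$. Put

$$\alpha_{t,v}(x)=\big(1-8\operatorname{dist}(x,x^v)/\sigma\big)_+ .$$

Since $8m_i(\theta_t)/\sigma\le32w_i/r_t$, we may take $\eta_{i,t}=32w_i/r_t$ for $i\in A_t$. For parents that neither $\alpha$ nor $\beta$ reads, take $\eta_{i,t}=0$.

**Checking the properties.** Property (i) is clear for side registers, and follows from the triangle inequality for codes. Property (ii) holds because no register is used twice.

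For (iii), parent $i$ takes part in at most one code, which contributes $1024\,\varepsilon_i$. At the levels where it is large we have $r_t\le8w_i$. By (7), these levels contribute at most $66\,\varepsilon_i$. ∎

The two remaining mechanisms have output components $Y_t\in\{0,1\}^{s_t}\cup\{\perp\}$ for levels $t\in\mathcal E$, independent given the input. The number of outputs is at most

$$4^{\sum_ts_t}\le4^{\lambda_0/56}\le e^{\lambda_0}\le b .$$

To bound their capacities from below, we draw the messages $v_t$ independently and uniformly, and use the inputs given by (ii).

### D.3 The term $\Gamma_1$

For $t\in\mathcal E$, let $Y_t=v$ with probability $(\kappa\rho_t\,\alpha_{t,v}\beta_{t,v})^2$, and let $Y_t=\perp$ otherwise.

The sets $A_t$ and $B_t$ are disjoint, so on an $i$-line one of the two families $(\alpha_{t,v})_v$ and $(\beta_{t,v})_v$ is constant. By (i), at most one message can appear at level $t$ on the whole line. So (F1), (F2) and (iii) give

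$$c(\{i\})\le6\kappa^2\sum_t\rho_t^2\eta_{i,t}^2\le\varepsilon_i .$$

On the inputs from (ii), each $Y_t$ reveals $v_t$ with probability $\kappa^2\rho_t^2$ and is blank otherwise. Hence

$$G\ge\kappa^2\ln2\sum_{t\in\mathcal E}\rho_t^2s_t .$$

Taking the better parity gives $\Gamma_1\lesssim G$.

### D.4 The term $\Gamma_2$

In this mechanism a dominant parent holds several messages. A message is released only if the copies of all later messages agree with it. The dominant parent acting alone can then convey only one of its messages, while the group can convey all of them.

We use only the marked levels in $\mathcal E$. Write $t\prec t'$ if $t<t'$ are two such levels in the same run. Put $\zeta_t=(\varepsilon_{f(t)}/\lambda_t)^{1/2}$.

If $t=u_j$, then (10) gives $\zeta_t\le\rho_{u_{j+1}}$. Thus $\zeta_t\le1$, and $\zeta_t\le r_{t'}$ whenever $t\prec t'$. By (7),

$$\sum_{t:\,t\prec t'}\zeta_t^2\le\tfrac87\,r_{t'}^2 .\tag{14}$$

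With $\xi_t$ as in (iv), define

$$g_t(x)=\kappa\,\zeta_t\min_{t':\,t\prec t'}\beta_{t',\xi_{t'}}(x),$$

where an empty minimum equals $1$. Let $Y_t=\xi_t$ with probability $g_t^2$, and let $Y_t=\perp$ otherwise. Fix an $i$-line. We bound its capacity in two parts.

**Runs of other parents.** In these runs the strings $\xi_t$ are constant on the line. By (F1), (F2), (14) and (iii), their components have joint capacity at most

$$6\kappa^2\sum_{t\prec t'}\zeta_t^2\eta_{i,t'}^2\le6\kappa^2\cdot\tfrac87\cdot1100\,\varepsilon_i\le0.8\,\varepsilon_i .$$

**The run of parent $i$.** In this run $i\notin B_t$, so the functions $\beta_{t,v}$ are constant on the line. Let $v_t^*$ be the message with $\beta_{t,v_t^*}>0$, or any message if there is none.

Call $t$ *exceptional* at $x$ if $g_t(x)>0$ and $\xi_t\ne v_t^*$. If $t'$ is exceptional, then $\beta_{t',\xi_{t'}}=0$, so $g_t=0$ for every $t\prec t'$. Hence each input has at most one exceptional level.

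Put $p_t=\kappa^2\zeta_t^2$, and define a reference law by

$$Q_t(\perp)=1-2p_t,\qquad Q_t(v)=p_t\big(2^{-s_t}+\mathbf 1\{v=v_t^*\}\big).$$

Consider the divergence of the law of $Y_t$ from $Q_t$. The symbol $\perp$ contributes at most $-\ln(1-2p_t)\le4p_t$. Since $g_t^2\le p_t$, the symbol $\xi_t$ contributes at most $p_ts_t\ln2$ if $t$ is exceptional, and at most $0$ otherwise. Using the product of the $Q_t$ as the reference law, this run has capacity at most

$$4\sum_tp_t+\max_tp_ts_t\le\kappa^2\varepsilon_i\Big(4\sum_t\frac1{\lambda_t}+\frac1{64}\Big)\le\kappa^2\varepsilon_i .$$

By (F2), the two parts together give $c(\{i\})\le\varepsilon_i$.

On the inputs from (ii), we have $\xi_t=v_t$ and $g_t=\kappa\zeta_t$ for every $t$. Therefore

$$G\ \ge\ \kappa^2\ln2\sum_{t\in\mathcal E\text{ marked}}\zeta_t^2s_t\ \ge\ \frac{\kappa^2\ln2}{128}\sum_{t\in\mathcal E\text{ marked}}\varepsilon_{f(t)} .$$

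Taking the better parity gives $\Gamma_2\lesssim G$. This completes the proof of Lemma 4, and hence of Theorem 1. ∎

## References

[1] A. Rahimzamani and S. Kannan, "Potential conditional mutual information: Estimators and properties," arXiv:1710.05012, 2017.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," in *Proc. ACM CCS*, 2016. arXiv:1608.03677.

[4] W. Gao, S. Kannan, S. Oh, and P. Viswanath, "Conditional dependence via Shannon capacity: Axioms, estimators and applications," arXiv:1602.03476, 2016.

[5] D. Janzing, D. Balduzzi, M. Grosse-Wentrup, and B. Schölkopf, "Quantifying causal influences," *Annals of Statistics*, vol. 41, pp. 2324–2358, 2013.

[6] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," arXiv:1605.02065, 2016.

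[7] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. ACM STOC*, 2010.

[8] A. De, "Lower bounds in differential privacy," in *Proc. Theory of Cryptography Conference*, 2012.

[9] O. S. Rothaus, "Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities," *Journal of Functional Analysis*, vol. 64, 1985.

[10] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *Journal of Functional Analysis*, vol. 163, 1999.

[11] S. T. Flammia and R. O'Donnell, "Quantum chi-squared tomography and mutual information testing," arXiv:2305.18519, 2023.

[12] S. Janson, "Minimal and maximal methods of interpolation," *Journal of Functional Analysis*, vol. 44, 1981.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
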